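# Periodic bursts and synchrony generated by independent multiplicative noise in inhibitory neuron ensembles with finite populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Hasegawa's rate-code model with linear relaxation λ and linear multiplicative noise α, an isolated neuron has interspike-interval variability $C_V=\alpha/\sqrt{2\lambda}$. The moment theory of the model has no stationary state for $C_V>1$. We determine how a large but finite ensemble of $N$ coupled neurons behaves there, assuming a constant positive input, no additive noise and no upper cutoff on the rates. For any fixed inhibitory coupling, the ensemble produces collective bursts with period
$$T_N\sim\lambda^{-1}\Big(C_V+\sqrt{C_V^2-1}\Big)^2\log N ,$$
although the mean rate of the infinite ensemble is monotone in time. We obtain the $\log\log N$ correction to the period and the limit law of the remaining fluctuation, which is of order one. In the stationary state the rank correlation of two neurons tends to 1 as $N\to\infty$, although their noises are independent. It tends to 0 if $C_V<1$ or if the coupling is not inhibitory. The borderline of inhibitory coupling with $C_V=1$ is not treated.

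## 1 Introduction

Single neurons often fire irregularly while the population to which they belong is rhythmic. A standard explanation is inhibition acting with a delay [3]. It is also known that independent noise can create a rhythm in mean-field systems [4]–[7]. In these examples the infinite system has a periodic solution, which a large ensemble follows.

Hasegawa [1, 2] studied a finite ensemble of rate neurons with multiplicative noise by the augmented moment method (AMM). For linear relaxation and linear noise he found gamma-distributed interspike intervals (ISIs) with variability $C_V=\alpha/\sqrt{2\lambda}$. In Appendix C of [1] he suggested this noise as a source of the large variabilities seen in experiments, quoting $C_V\sim3$ for the hippocampus. However, the stationary mean rate of the AMM contains the factor $(\lambda-\alpha^2/2)^{-1}$, which diverges at $C_V=1$. The finite stochastic system has a stationary state for every α. What does the coupled ensemble do when $C_V>1$?

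We show that, with inhibitory coupling, constant positive input and no additive noise, it becomes a clock. The bursts are separated by a time of order $\log N$, with fluctuations of order one, and they synchronize the neurons. The model has one variable per neuron, one population and no delay. The rhythm comes from the repeated breakdown of the law of large numbers, in the manner of Derrida's random energy model [8]–[11].

Section 2 sets up the model and the process that describes one burst. Section 3 gives the dynamical and stationary results. Section 4 compares them with earlier work and states their limits, and Section 5 concludes. The longer estimates are in the appendices.

## 2 Formulation

### 2.1 Adopted model

We take the model of [1] with $F(r)=-\lambda r$, $G(r)=r$, no additive noise and a constant input, which is the case used in its Appendix C. The rates $r_i\ge0$ obey the Stratonovich equations
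$$dr_i=(-\lambda r_i+H_i)\,dt+\alpha r_i\circ dW_i\qquad(i=1,\dots,N),\tag{1}$$
with
$$H_i=H\Big(\mu_I+\frac wZ\sum_{j\ne i}r_j\Big),\qquad H(u)=\frac{\max(u,0)}{\sqrt{1+u^2}},\qquad Z=N-1.$$
The $W_i$ are independent Brownian motions, independent of the initial state. The parameters $\lambda,\alpha,\mu_I>0$ and $w\in\mathbb R$ do not depend on $N$. We put
$$\kappa=\frac{2\lambda}{\alpha^2}=C_V^{-2},\qquad a=\frac{\alpha^2}2-\lambda,\qquad L=\log Z,\qquad R=\frac1Z\sum_ir_i,\qquad J=H(\mu_I+wR),$$
and call $J$ the *common drive*.

Limits are for $N\to\infty$ unless stated otherwise. The symbol ⇒ denotes convergence in law, and "whp" means with probability tending to one. Positive constants $C,c'$ are independent of $N$ and may change from line to line.

The propagator $X_i(s,t)=e^{-\lambda(t-s)+\alpha[W_i(t)-W_i(s)]}$ has moments
$$EX_i(s,t)^p=e^{\alpha^2p(p-\kappa)(t-s)/2}.\tag{2}$$
Variation of constants and Itô's formula give
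$$r_i(t)=r_i(s)X_i(s,t)+\int_s^tX_i(v,t)H_i(v)\,dv,\tag{3}$$
$$dR=\Big(aR+\frac1Z\sum_iH_i\Big)dt+d\Xi,\qquad d\Xi=\frac\alpha Z\sum_ir_i\,dW_i.\tag{4}$$
The gain satisfies $0\le H\le1$ and is 1-Lipschitz, so $|H_i-J|\le|w|r_i/Z$. Dropping the martingale Ξ and the terms of order $1/Z$ from Eq. (4) gives the AMM equation for the mean,
$$\dot\mu=a\mu+H(\mu_I+w\mu).\tag{5}$$
For $C_V>1$ we have $a>0$, and every nonnegative solution of Eq. (5) increases to infinity.

For $w<0$ the drive $J$ vanishes exactly when $R\ge\theta$, where $\theta=\mu_I/|w|$. In this case $H_i=J+e_ir_i$ with $0\le e_i\le|w|/Z$, and therefore
$$q_i\le r_i(t)\le e^{|w|(t-s)/Z}q_i,\qquad q_i=r_i(s)X_i(s,t)+\int_s^tX_i(v,t)J(v)\,dv.\tag{6}$$
Over times of order $L$ the prefactor is $1+O(L/Z)$.

### 2.2 Synchronization ratio

We use Dufresne's identity [12]: the variable $Y=\int_0^\infty X_1(0,t)\,dt$ has the law of $2/(\alpha^2\Gamma_\kappa)$, where $\Gamma_\kappa$ is gamma distributed with shape κ and unit scale. In particular $EY^p<\infty$ exactly when $p<\kappa$.

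**Lemma 1.** *Equation (1) has a unique stationary law. It is exchangeable and has a density, and under it $r_1$ is stochastically smaller than $Y$. If $C_V\ge1$, then $Er_1=\infty$.*

The proof is in Appendix A.

The synchronization ratio $S$ of [1] is the correlation coefficient of $r_1$ and $r_2$, so it is undefined for $C_V\ge1$. We apply the same ratio to two bounded functions of the rate. With $F_N$ the stationary distribution function of $r_1$, put
$$S_{\rm rank}=\operatorname{corr}\big(F_N(r_1),F_N(r_2)\big),\qquad S_{\rm cap}=\operatorname{corr}\big(\min(r_1,1),\min(r_2,1)\big).$$
The first is Spearman's correlation. It has the same value for the rates and for the ISIs $1/r_i$. The second reads the rates up to 1, the maximal rate in the units of [1].

### 2.3 The limiting burst

In this subsection $w<0$ and $\kappa<1$. We define
$$\nu=1-\sqrt{1-\kappa},\qquad c=\frac{\alpha^2\nu^2}2,\qquad b=(1-\nu)c.$$
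Then
$$\kappa=2\nu-\nu^2>\nu,\qquad \lambda+c=\alpha^2\nu,\qquad EX_i(0,t)^\nu=e^{-bt},\qquad \frac\lambda c=\Big(C_V+\sqrt{C_V^2-1}\Big)^2>1.\tag{7}$$

At a time $u_0$, take a Poisson set of points in $(0,\infty)$ with mean number $e^{-bu_0}y^{-\nu}$ above $y$. Multiply each point by an independent copy of the propagator $X(u_0,u)$. By Eq. (7), the points at time $u$ form a Poisson set of the same kind, with $u$ in place of $u_0$. Let $U(u)$ be their sum.

The sum converges locally uniformly, because $\nu<1$ and the maximum of $X$ on a compact interval has finite moments. The constructions are consistent in $u_0$, so they define a continuous process on $\mathbb R$. It satisfies
$$U(\cdot+v)\overset{d}{=}e^{-bv/\nu}U(\cdot).\tag{8}$$
The process $e^{bu/\nu}U(u)$ is the stationary ν-stable process introduced by Kabluchko [11]. Here $U$ will describe the activity left over from the preceding burst.

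**Lemma 2.** *The time $\sigma=\inf\{u:U(u)<\theta\}$ is almost surely finite and is not constant. Almost surely, $U>\theta$ on $(-\infty,\sigma)$.*

*Proof.* The number of points that stay above $y$ throughout $[-k-1,-k]$ is Poisson with mean $c'e^{bk}y^{-\nu}$. By the Borel–Cantelli lemma, $U(u)\to\infty$ as $u\to-\infty$. By Eq. (8), $U(u)\to0$ in probability as $u\to+\infty$. Thus σ is finite. It is not constant, because the one-sided stable variable $U(u)$ is below θ with positive probability for every $u$.

The first passage time is a monotone function of the level. Hence, on each path, $\inf\{U<y\}\ne\inf\{U\le y\}$ for at most countably many $y$. By Eq. (8) the probability of this event does not depend on $y$, so it is zero by Fubini's theorem. ∎

The new activity $m$ and the drive $g$ are defined by
$$\dot m=am+g,\qquad g=H\big(\mu_I+w(U+m)\big),\qquad m(u)=0\quad(u\le\sigma).\tag{9}$$
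The drive cannot vanish identically on $[\sigma,u]$ with $u>\sigma$, since that would give $m=0$ and $U\ge\theta$ there. Hence $m$ becomes positive, grows at least exponentially, and passes θ for good. So $g$ is continuous, nonzero and compactly supported.

Finally, with $X$ independent of $U$, put
$$D=u+\frac1b\log E\Big[\Big(\int_{-\infty}^uX(v,u)g(v)\,dv\Big)^{\nu}\,\Big|\,U\Big]\tag{10}$$
for any $u$ to the right of the support of $g$. By Eq. (7) the value does not depend on $u$.

## 3 Model Calculations

### 3.1 Dynamical properties

Let $(\sigma_k,D_k,g_k)$, $k\ge1$, be independent copies of $(\sigma,D,g)$, and put
$$T_N=\frac Lc-\frac{\log(4\pi L)}{2b}.\tag{11}$$

**Theorem 1.** *Let $w<0$ and $C_V>1$, and suppose that $R(0)\le N^B$ whp for some fixed $B>0$. There are a constant $C_0$ and stopping times $t_1\le t_2\le\cdots$ such that the following statements hold for every fixed $n$.*

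*(a) Whp, $t_1\le C_0L$, and $J=0$ on $[t_k+2\log L,\,t_{k+1}]$ for all $k\le n$.*

*(b) Let $g_k^N(u)=J(t_k+u)$ for $0\le u\le t_{k+1}-t_k$, and $g_k^N(u)=0$ otherwise. Then, in $(\mathbb R\times L^1(\mathbb R))^n$,*
$$\big(t_{k+1}-t_k-T_N,\ g_k^N\big)_{k\le n}\ \Rightarrow\ \big(D_k-\sigma_k+\sigma_{k+1},\ g_k(\sigma_k+\cdot)\big)_{k\le n}.\tag{12}$$

*(c) For every fixed neuron $i$ and every $k\le n$,*
$$\frac1L\ \sup_{t_k+2\log L\le t\le t_{k+1}}\big|\log r_i(t)+\lambda(t-t_k)\big|\to0\quad\text{in probability}.$$

The limit law of the interval in Eq. (12) is nondegenerate, since $\sigma_{k+1}$ is nonconstant and independent of the other two terms. The relative fluctuation of the period is therefore of order $1/\log N$. Neither term of $T_N$ depends on $w$ or $\mu_I$.

The mechanism is as follows. After a burst each rate decays typically as $e^{-\lambda t}$, but their average grows as $e^{at}$ and switches off the drive. In a finite ensemble the average is eventually carried by the largest rate, which is about $\exp(-\lambda t+\alpha\sqrt{2tL})$. This falls back to order $N$ at $t\approx L/c$, and all neurons are then released together. The proof makes this cycle precise and shows that it repeats.

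**A. Primed states**

Put $A=\exp(L^{1/5})$. We call a state $x\in[0,\infty)^N$ *primed* if
$$\frac1Z\sum_ix_i\le A,\qquad \frac1Z\sum_i\min(x_i,A)\ge2\theta.\tag{13}$$
For such a state we define
$$M(x)=\frac1Z\sum_ix_i^\nu,\qquad \tau(x)=T_N+\frac1b\log M(x),\qquad Q(t)=\frac1Z\sum_ix_iX_i(0,t).$$
Since $N\le2Z$, at least $Z\theta/A$ neurons have $x_i\ge\theta/2$. Hence $c'/A\le M(x)\le2+A$, and
$$\tau(x)=L/c+O(L^{1/5}).\tag{14}$$

The next two lemmas assume $w<0$ and $C_V>1$. They are proved in Appendices B and C.

**Lemma 3.** *Along any sequence of primed states, with $\tau=\tau(x)$:*

*(a) $\lim_{K\to\infty}\limsup_NP\big(\min_{[0,\tau-K]}Q\le\theta\big)=0$;*

*(b) $Q(\tau+\cdot)\Rightarrow U$ in $C[-K,K]$ for every $K$.*

**Lemma 4.** *For each $B>0$ there is a constant $C_B$ such that, uniformly over initial states with $R(0)\le N^B$, the ensemble reaches a primed state before time $C_BL$ whp.*

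**B. One cycle**

**Lemma 5.** *Let $w<0$ and $C_V>1$. There is a deterministic sequence $K_N\to\infty$, $K_N\le\log L$, with the following property. Start from a primed state $x$, and put $\tau=\tau(x)$, $s=\tau+K_N$ and $t_*=\inf\{t:R(t)<\theta\}$. Then, uniformly in $x$, the state $r(s)$ is primed whp and*
$$\Big(t_*-\tau,\ \ K_N+\frac1b\log M(r(s)),\ \ (J1_{[0,s]})(\tau+\cdot)\Big)\Rightarrow(\sigma,D,g)\tag{15}$$
*in $\mathbb R^2\times L^1(\mathbb R)$. Uniformity refers to the Prokhorov distance.*

*Proof.* Fix a sequence of primed states and an integer $K$, which for now replaces $K_N$. By Lemma 3(b) we can couple the ensemble with $U$ so that $Q(\tau+\cdot)-U\to0$ uniformly on $[-K,K]$, in probability. We work on the event
$$\mathcal E_K=\{Q>\theta\text{ on }[0,\tau-K]\}\cap\{\sigma>-K,\ m(K)>2\theta\}.$$
By Lemmas 2 and 3(a), $\lim_K\limsup_NP(\mathcal E_K^c)=0$. On $\mathcal E_K$ the support of $g$ lies in $[-K,K]$. Also $J=0$ up to time $\tau-K$, since $R\ge Q$.

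*Onset.* Up to time $\min(t_*,\tau+K)$ we have $J=0$, so $R=(1+O(L/Z))Q$. Lemma 2 then gives $t_*-\tau\to\sigma$.

*Profile.* For $|u|\le K$ put
$$\varrho_i(u)=\int_{-K}^uX_i(\tau+v,\tau+u)J(\tau+v)\,dv,\qquad m_N=\frac1Z\sum_i\varrho_i.$$
On $\mathcal E_K$, Eq. (6) reads
$$r_i(\tau+u)=(1+O(L/Z))\,[\,x_iX_i(0,\tau+u)+\varrho_i(u)\,].\tag{16}$$
Itô's formula gives
$$dm_N=\Big(am_N+\frac NZJ\Big)du+\frac\alpha Z\sum_i\varrho_i\,dW_i .$$
Because $J\le1$, the moments $E\varrho_i(u)^2$ are bounded for fixed $K$. The martingale term is thus uniformly $O_P(N^{-1/2})$, and $\sup m_N$ is tight. By Eq. (16),
$$J(\tau+\cdot)=H\big(\mu_I+w(U+m_N)\big)+o_P(1).$$
Comparison with Eq. (9) by Gronwall's inequality gives $m_N\to m$ and $J(\tau+\cdot)\to g$, uniformly on $[-K,K]$, in probability on $\mathcal E_K$.

*The moment $M$.* For continuous $\varphi\ge0$ put
$$\Phi_N(\varphi)=\frac1Z\sum_i\Big(\int_{-K}^KX_i(\tau+v,\tau+K)\varphi(v)\,dv\Big)^\nu.$$
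For each fixed φ, the law of large numbers gives $\Phi_N(\varphi)\to\Phi(\varphi)$, the expectation of one summand. Moreover
$$|\Phi_N(\varphi)-\Phi_N(\varphi')|\le\Phi_N(1)\,\|\varphi-\varphi'\|_\infty^\nu.$$
The convergence is therefore uniform on compact sets of φ. By tightness, $\Phi_N(J(\tau+\cdot))-\Phi(g)\to0$ on $\mathcal E_K$, even though $J$ depends on the noise. The first term in Eq. (16) does not contribute to $M$, because
$$E\,\frac1Z\sum_i\big(x_iX_i(0,\tau+K)\big)^\nu=e^{-b(T_N+K)}\to0.$$
Hence $K+b^{-1}\log M(r(\tau+K))\to K+b^{-1}\log\Phi(g)=D$ on $\mathcal E_K$.

*The new state.* On $\mathcal E_K$ the variable $R(\tau+K)$ is tight, and
$$\frac1Z\sum_i\min(r_i(\tau+K),A)\ge m_N(K)-\frac1{AZ}\sum_i\varrho_i(K)^2=m(K)+o_P(1).$$
So the probability that $\mathcal E_K$ occurs and $r(\tau+K)$ is not primed tends to zero.

The sequence of states was arbitrary, and the bound on $\limsup_N P(\mathcal E_K^c)$ obtained in Appendix B does not depend on it. Thus the Prokhorov distance in Eq. (15) and the probability of not being primed, maximized over $x$, vanish when first $N\to\infty$ and then $K\to\infty$. It remains to let $K_N$ grow slowly enough. ∎

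**C. Proof of Theorem 1**

Let $s_0$ be the first time at which the state is primed, or $C_BL$ if that is earlier. Set $\tau(x)=T_N$ for states that are not primed, and define
$$\tau_k=s_{k-1}+\tau(r(s_{k-1})),\qquad s_k=\tau_k+K_N,\qquad t_k=\inf\{t\ge s_{k-1}:R(t)<\theta\}.$$
Write $(\sigma_k^N,D_k^N,\tilde g_k^N)$ for the triple in Eq. (15) belonging to the cycle that starts at $s_{k-1}$.

By Lemmas 4 and 5, whp the states $r(s_0),\dots,r(s_{n+1})$ are primed, and $0<s_k-t_k<2\log L$ for $k\le n+1$. The $k$th triple is then determined by the path up to $s_k$. The strong Markov property and the uniformity in Lemma 5 show that the triples converge jointly to independent copies of $(\sigma,D,g)$.

By construction $J=0$ on $[s_k,t_{k+1}]$, and
$$t_k=\tau_k+\sigma_k^N,\qquad \tau_{k+1}-\tau_k=T_N+D_k^N .$$
Together with Eq. (14), this proves (a) and (b).

For (c), note that $\log X_i(v,t)=-\lambda(t-v)+o_P(L)$ uniformly over times of order $L$. Apply Eq. (6) from time $s_{k-1}$ to $t\in[s_k,t_{k+1}]$. The integral extends only over $[t_k,s_k]$, and $\log\int_{t_k}^{s_k}J=O_P(1)$ by (b). So the integral equals $\exp[-\lambda(t-t_k)+o_P(L)]$. Since $r_i(s_{k-1})\le ZA$, the other term is at most
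$$\exp[-\lambda(t-t_k)+(1-\lambda/c)L+o_P(L)].$$
It is negligible because $\lambda>c$. ∎

### 3.2 Stationary properties

**Theorem 2.** *Let $w<0$ and $C_V>1$. In the stationary state:*

*(a) For each fixed $n$, with $V$ uniform on $[0,1]$,*
$$\frac{(\log r_1,\dots,\log r_n)}{\log N}\ \Rightarrow\ -\Big(C_V+\sqrt{C_V^2-1}\Big)^2\,(V,\dots,V).\tag{17}$$
*In particular $S_{\rm rank}\to1$.*

*(b) $\liminf_N S_{\rm cap}>0$.*

*Proof of (a).* By Lemma 1, $ER^\nu\le NZ^{-\nu}EY^\nu$. Hence $R\le N^{1/\nu}$ whp, and Theorem 1 applies.

Observe the stationary process at time $t=C_0L+V'T_N$, where $V'$ is uniform on $[0,1]$ and independent of the process. The state $r(t)$ has the stationary law, and the fractional part $V$ of $(t-t_1)/T_N$ is exactly uniform. By Theorem 1(b), $t_k=t_1+(k-1)T_N+O_P(1)$. So whp there is $k\le cC_0+3$ with $t\in[t_k+2\log L,t_{k+1}]$ and $t-t_k=VT_N+O_P(1)$. Theorem 1(c) and Eq. (7) now give Eq. (17).

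The limiting marginal law is continuous, so the distribution functions of $\log r_1/L$ converge uniformly. Therefore $F_N(r_1)-F_N(r_2)\to0$ in probability, and $S_{\rm rank}\to1$.

*Proof of (b).* Put
$$I_k=\int_{k-1}^kJ\,dt\le1,\qquad \chi_{ik}=\min_{k-1\le v\le k}X_i(v,k)\le1,\qquad 2\delta=E\chi_{ik},\qquad \ell=\lfloor L/(2\alpha^2)\rfloor .$$
For $t\ge k$, Eq. (6) gives $R(t)\ge I_kZ^{-1}\sum_i\chi_{ik}X_i(k,t)$. The process $e^{-a(t-k)}Z^{-1}\sum_i\chi_{ik}X_i(k,t)$ is a martingale with mean at least $2\delta$. By Eq. (2), its variance at $t=\ell$ is at most $2Z^{-1/2}$. By Doob's inequality, outside an event of probability $O(LZ^{-1/2})$,
$$R(t)\ge\delta I_ke^{a(t-k)}\qquad\text{for all }1\le k\le t\le\ell.$$

Let $0<\epsilon\le1$. After the first $k$ with $I_k\ge\epsilon$, this bound makes the drive vanish from time $k+C\log(2/\epsilon)$ until time $\ell$. Thus at most $C\log(2/\epsilon)$ of the indices $k\le\ell$ have $I_k\ge\epsilon$. Stationarity gives $P(I_1\ge\epsilon)\le C\log(2/\epsilon)/L$, and hence $EI_1^\nu\le C/L$.

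Next, Eq. (6) gives
$$r_i(1)^\nu\le e^{|w|/Z}\Big[r_i(0)^\nu X_i(0,1)^\nu+I_1^\nu\max_{0\le v\le1}X_i(v,1)^\nu\Big].$$
We average over $i$ and take expectations. The average of the maxima is within $O(N^{-1/2})$ of a constant in $L^2$, so
$$Er_1^\nu\le e^{|w|/Z}\big(e^{-b}Er_1^\nu+C/L\big).$$
The moment is finite by Lemma 1, and therefore $Er_1^\nu\le C/L$. For $f_i=\min(r_i,1)$ we obtain
$$Ef_1^2\le Ef_1\le C/L.\tag{18}$$

For the lower bound, recall that $\int_\sigma^{\sigma+1}g>0$. By Theorem 1 there is an $\epsilon>0$ such that, with probability at least $1/2$, some $k\le C_0L+2$ has $I_k\ge\epsilon$. Hence $P(I_1\ge\epsilon)\ge c'/L$. At time 1,
$$\frac1N\sum_if_i\ge\frac{I_1}N\sum_i\chi_{i1}\ge\delta I_1$$
outside an event of probability $O(1/N)$. Squaring and using exchangeability, we get $Ef_1f_2\ge c'/L$. By Eq. (18), the covariance of $f_1$ and $f_2$ is at least $c'/L-C/L^2$, and the variance is at most $C/L$. ∎

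The next result, proved in Appendix A, shows that inhibition is needed and that the threshold $C_V=1$ is sharp.

**Theorem 3.** *Suppose that $C_V<1$, or that $w\ge0$. There is a constant $h>0$ such that, in the stationary state, $(r_1,\dots,r_n)\Rightarrow h\,(Y_1,\dots,Y_n)$ for each fixed $n$, where the $Y_i$ are independent copies of $Y$. Consequently $S_{\rm rank}\to0$ and $S_{\rm cap}\to0$.*

## 4 Discussion

### 4.1 A comparison with previous studies

(1) For uncorrelated input and inhibitory coupling, the AMM at weak noise gives a negative synchrony of order $1/N$ [1]. By Theorems 2 and 3, the limit of $S_{\rm rank}$ jumps from 0 to $+1$ across $C_V=1$, however weak the inhibition.

(2) The noise-induced rhythms of [4]–[7] are periodic solutions of the infinite system. Here Eq. (5) has only monotone solutions, and the period diverges with $N$.

(3) Other rhythms that need noise or finite size arise near a stable focus [13], a heteroclinic cycle [14], or in an excitable system with a slow variable [15]. Heteroclinic cycles also give logarithmic periods. In these cases the deterministic flow supplies the return path. Equation (5) has no return path, and the return is caused by the depletion of the tail of a finite sample.

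(4) The stable limit for sums of random exponentials is due to [9, 10], following [8]. Its process version is Kabluchko's theorem [11], which contains Lemma 3(b) when all $x_i$ equal a fixed constant. The $\log\log N$ term in Eq. (11) has the same origin as in those works. They treat independent terms, near a prescribed time. The additional steps here are the control of the whole silent interval, the regeneration of a primed state by the feedback, and the entry into the cycle from general states.

(5) The failure of self-averaging for finitely many geometric Brownian motions has been studied without interaction [16], with resetting [17], and with linear redistribution [18]–[20]. References [17, 20] use the random energy model for this purpose. We know of no earlier result in which this failure sustains an oscillation or synchronizes the units.

### 4.2 Limits of the results

We have not settled the case $w<0$, $C_V=1$. The proofs also require that additive noise and input fluctuations be absent, so that the rates decay freely between bursts.

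At the end of a silent interval the inhibition is maintained by a few neurons with rates of order $N$. Equation (1) permits this because the saturation of $H$ bounds the drive but not the rate. Real neurons have bounded rates, so we do not offer the theorems as an account of hippocampal rhythms. They show what the model implies when its noise is raised to the variabilities quoted in [1].

## 5 Conclusion

We have analysed the rate-code model with linear relaxation, purely multiplicative linear noise and constant positive input, beyond the point where its mean rate diverges. With inhibitory coupling, large ensembles are asynchronous for $C_V<1$. For $C_V>1$ they burst with the period (11) and the fluctuation law (12), and their rank synchrony tends to one. In this model, raising the variability of single neurons above one produces a population rhythm whose relative fluctuation vanishes as $N\to\infty$.

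## Appendix A: Proofs of Lemma 1 and Theorem 3

**Lemma 1.** By Eq. (3),
$$r_i(t)\le r_i(0)X_i(0,t)+\int_0^tX_i(v,t)\,dv.$$
The first term tends to zero as $t\to\infty$. By time reversal, the second is stochastically smaller than $Y$. The process is Feller, so the Krylov–Bogoliubov argument gives a stationary law, and every stationary law obeys the stated bound.

A positive rate stays positive. From any state, all rates become positive within unit time with positive probability, since the noise can make $R$ so small that all $H_i>0$. A stationary law is therefore carried by $(0,\infty)^N$. In the variables $\log r_i$ the equation has nondegenerate additive noise and continuous drift, and it does not explode. By Girsanov's theorem all transition laws are equivalent to Lebesgue measure. The stationary law is thus unique, equivalent to Lebesgue measure and, by symmetry, exchangeable.

If $Er_1<\infty$, Eq. (3) gives $aEr_1+EH_1=0$. This is impossible for $a\ge0$, because $EH_1>0$. ∎

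**Theorem 3.** It suffices to show that $H_1\to h>0$ in probability. Indeed, we may then let $N\to\infty$ in Eq. (3) on $[0,t]$, and afterwards let $t\to\infty$. The initial term disappears because $r_i(0)$ is tight.

For $w=0$ we have $h=H(\mu_I)$.

Let $w>0$ and $\kappa\le1$. Then $H_i\ge H(\mu_I)$, so by Eq. (3) the stationary vector stochastically dominates $H(\mu_I)(Y_1,\dots,Y_N)$. Since $EY=\infty$, we get $Z^{-1}\sum_{j\ne1}r_j\to\infty$ in probability, and $h=1$.

Let $\kappa>1$, and choose $1<p<\min(\kappa,2)$. By Lemma 1 and Eq. (3), $E\sup_{[0,t]}r_i^p\le C_t$. The Burkholder–Davis–Gundy inequality and the subadditivity of $z^{p/2}$ give
$$E\sup_{[0,t]}|\Xi|^p\le CZ^{-p}\sum_iE\Big(\int_0^tr_i^2\,dv\Big)^{p/2}\le C_tN^{1-p}\to0 .$$
Also $Z^{-1}\sum_iH_i=J+O((1+R)/Z)$. By Gronwall's inequality, $R$ differs on $[0,t]$ by $o_P(1)$ from the solution of Eq. (5) started at $R(0)$.

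Here $a<0$, so the right side of Eq. (5) is positive at 0 and negative for large μ. It is strictly decreasing for $w\le0$ and concave for $w>0$. It therefore has a single zero $\bar\mu>0$, which attracts compact sets uniformly. Since $R(0)$ is tight and $R(t)$ has the same law, $R\to\bar\mu$ in probability. Thus $h=-a\bar\mu>0$. ∎

## Appendix B: Proof of Lemma 3

All estimates below are uniform over primed states.

**The density of large rates.** Omit the neurons with $x_i=0$. Let $\rho(u,\xi)$ be the sum over $i$ of the densities of $\log[x_iX_i(0,t)/Z]$ at ξ, where $t=\tau+u$. Put
$$d_i=\xi+L-ct-\log x_i.$$
By Eq. (7), the $i$th Gaussian density is $(2\pi\alpha^2t)^{-1/2}\exp[-(d_i+\alpha^2\nu t)^2/(2\alpha^2t)]$. Expanding the square and using $e^{-b\tau}=Z^{\nu-1}\sqrt{4\pi L}/M(x)$, we get the exact formula
$$\rho(u,\xi)=\sqrt{\frac{2L}{\alpha^2t}}\ e^{-bu-\nu\xi}\sum_i\frac{x_i^\nu}{ZM(x)}\,e^{-d_i^2/(2\alpha^2t)}.\tag{B1}$$

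The weights $x_i^\nu/(ZM(x))$ sum to one. Those with $|\log x_i|>L^{1/3}$ have total weight at most
$$\big(Ae^{-(1-\nu)L^{1/3}}+2e^{-\nu L^{1/3}}\big)/M(x)\to0.$$
For the others, Eq. (14) gives $d_i=O(L^{1/3})$ when $|u|\le2L^{1/3}$ and ξ is bounded. The square root in Eq. (B1) tends to ν. Uniformly for such $u$ and ξ, therefore,
$$\rho(u,\xi)=(1+o(1))\,\nu e^{-bu-\nu\xi}.\tag{B2}$$
For the same $u$ and all ξ, Eq. (B1) gives $\rho(u,\xi)\le2\nu e^{-bu-\nu\xi}$.

**Part (b).** The variables $y_i=x_iX_i(0,\tau-K)/Z$ are independent, and
$$\max_iP(y_i>\epsilon)\le(A/\epsilon)^\nu e^{-b(\tau-K)}\to0.$$
By Eq. (B2) and dominated convergence, their mean measure on $(\epsilon,\infty)$ converges to that of the Poisson set defining $U(-K)$. The points above ε thus converge in law to that Poisson set. Their later propagators are independent of them, so their contribution to $Q(\tau+\cdot)$ converges in $C[-K,K]$.

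The expected supremum of the contribution of the other points is at most
$$C_K\int_{-\infty}^{\log\epsilon}e^{(1-\nu)\xi}\,d\xi=O(\epsilon^{1-\nu}).$$
The same bound holds for $U$. Letting $\epsilon\to0$ proves (b).

**Part (a).** We take $K$ to be an integer and treat three ranges of time.

*Early times, $t\le L/(2\alpha^2)$.* The martingale $e^{-at}Z^{-1}\sum_i\min(x_i,A)X_i(0,t)$ starts at or above $2\theta$. Its final variance is at most $2A^2Z^{-1/2}\to0$. By Doob's inequality it stays above θ whp. Since $a>0$, so does $Q$.

*Intermediate times.* Let $k$ be an integer with $L/(2\alpha^2)-1\le k\le\tau-L^{1/3}$, and put $p=\nu+L^{-3/4}$. Count the neurons with
$$x_i\ge\theta/2,\qquad W_i(k)\ge\alpha pk,\qquad \min_{k\le t\le k+1}X_i(k,t)\ge\tfrac12 .$$
The count is binomial. By the Gaussian tail estimate and Eq. (14), its mean is at least
$$\exp\big[L-\tfrac12\alpha^2p^2k-O(L^{1/5})\big]\ \ge\ \exp\big[cL^{1/3}-O(L^{1/4})\big].$$
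By Chebyshev's inequality, whp each of these $O(L)$ counts exceeds half its mean. A counted neuron contributes at least $\theta e^{(\alpha^2p-\lambda)k}/(4Z)$ to $Q$. Hence, on $[k,k+1]$,
$$Q\ge\exp\big[\tfrac12\alpha^2k\,(2p-p^2-\kappa)-O(L^{1/5})\big].$$
Since $2p-p^2-\kappa\sim2(1-\nu)L^{-3/4}$, the exponent is at least $c'L^{1/4}$, and $Q>\theta$.

*Late times.* Let $k$ be an integer with $K\le k\le L^{1/3}$. Count the neurons whose contribution to $Q$ lies in $[3\theta,4\theta]$ at time $\tau-k-1$ and stays above half that value for the next unit of time. By Eq. (B2), the mean count is at least $c'e^{bk}$. By independence, the count is zero with probability at most $\exp(-c'e^{bk})$.

Combining the three ranges gives
$$\limsup_NP\Big(\min_{[0,\tau-K]}Q\le\theta\Big)\le\sum_{k\ge K}\exp(-c'e^{bk}),$$
which proves (a). ∎

## Appendix C: Proof of Lemma 4

We must exclude that $R$ only grazes θ, giving a drive too small to restart the cycle. The steps below are joined by the strong Markov property.

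Put $y(t)=\max_ir_i(t)/Z$. The quadratic variation of Ξ satisfies
$$\alpha^2y^2\le\frac{d[\Xi]}{dt}\le\alpha^2yR.\tag{C1}$$

**Step 1: $R$ reaches θ.** Let $\zeta=\inf\{t\ge2:R(t)\le\theta\}$. On $\{\zeta>t\}$ with $t\ge2$, Eq. (6) gives
$$\theta<e^{|w|t/Z}R(2)\max_iX_i(2,t).$$
Since $ER(2)\le CN^B$, the νth moment of $R(2)\max_iX_i(2,t)$ is at most $CN^{B\nu+1}e^{-bt}$. Hence $\zeta\le C_1L$ whp for a suitable $C_1$.

**Step 2: a descent requires a large rate.** We claim that whp either $R\le\theta-L^{-6}$ at some time in $[0,\zeta]$, or $y(\zeta)\ge L^{-2}$.

For integers $1\le k\le C_1L$ let $\zeta_k=\inf\{t\ge k:y(t)\ge1/L\}$. Whp the following two statements hold for all these $k$.

(i) The martingale $\int_k^td\Xi/R$ stays above $-a/2$ until the earliest of $k+2$, $\zeta_k$, and the first time after $k$ at which $R\le\theta/2$. Indeed, its quadratic variation up to then is $O(1/L)$ by Eq. (C1), so the probability of failure is at most $e^{-c'L}$.

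(ii) If $\zeta_k<\infty$, the neuron with the largest rate at $\zeta_k$ has $X_i(\zeta_k,t)\ge1/L$ for $\zeta_k\le t\le\zeta_k+2$. The probability of failure is at most $e^{-c'(\log L)^2}$.

Suppose that $R>\theta-L^{-6}$ on $[0,\zeta]$, and take $k=\lfloor\zeta\rfloor-1$, so that $1\le\zeta-k<2$. If $\zeta_k>\zeta$, Itô's formula, Eq. (4) and (i) give
$$\log R(\zeta)-\log R(k)\ge a-\frac a2-O(1/L).$$
This contradicts $R(\zeta)\le\theta$ and $R(k)>\theta-L^{-6}$. Hence $\zeta_k\le\zeta$, and (ii) gives $y(\zeta)\ge L^{-2}$.

**Step 3: $R$ falls below the threshold.** Start from a state with $R\le\theta$ and $y\ge L^{-2}$. During a time $L^{-6}$, whp all propagators of all neurons lie in $[1/2,2]$. The drift in Eq. (4) then contributes $O(L^{-6})$, while $[\Xi]$ increases by at least $\alpha^2L^{-10}/4$.

Representing Ξ as a time-changed Brownian motion, we see that its increment reaches $-L^{-11/2}$ whp. So $R$ reaches $\theta-L^{-6}$ whp. With Steps 1 and 2, whp $R\le\theta-L^{-6}$ at some time before $C_1L+1$.

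**Step 4: the state becomes primed.** Start from a state with $R\le\theta-L^{-6}$. During a time $L^{-16}$, all propagators satisfy $|\log X_i|\le L^{-7}$, except with probability $CNe^{-c'L^2}$. By Eq. (3), $R\le\theta-L^{-6}/2$ throughout this time, so $J\ge c'L^{-6}$. At its end, $R\le\theta$ and every $r_i\ge L^{-23}$.

Now wait a further time $24a^{-1}\log L$. Conditionally on the state just reached, $ER=O(L^{24})$ at the end, so $R\le A$ whp. Each rate is at least $\xi_i=L^{-23}X_i$, where $X_i$ is the propagator over this time. The $\xi_i$ are independent, with mean $L$ and second moment $L^{O(1)}$. Since $\min(\xi_i,A)\ge\xi_i-\xi_i^2/A$, we have $E\min(\xi_i,A)\ge L-o(1)$. Chebyshev's inequality gives the second condition in Eq. (13) whp. The lemma follows with $C_B=C_1+1$. ∎
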